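# Forgetting in Modern Hopfield Networks: A Short Proof with an Application to Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

Continual learning erases some memories faster than others. Takeda, Oizumi and Karakida made this precise in a modern Hopfield network: after a small random rotation of the stored memories, the energy rises more at an outlier than at a member of a cluster. We give a short, self-contained proof of their theorem, including the existence of the fixed points and the asymptotic formula for the gap. We differentiate the energy along the rotation and obtain a formula in squared distances, which a crude bound on the fixed point suffices to evaluate. The proof needs no symmetry reduction, self-consistency equations or Hessian expansion. Its errors are explicit in the dimension and the number of memories. The same estimates yield the authors' ordering of replay gains.

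## 1 Introduction

A generative model that is fine-tuned on a new task loses part of what it knew, and the loss is uneven across samples. Modern Hopfield networks (MHNs) [2] are a convenient setting for studying this effect. Their energy is explicit, and it describes the landscape of an ideal diffusion model at low noise [3].

Takeda, Oizumi and Karakida [1] measure forgetting by the rise of this energy after a change of task. Their main theorem states that an isolated memory is forgotten more than a clustered one, and it identifies the gap to leading order. Their proof solves separate self-consistency equations at the two fixed points and then expands the Hessian of the energy. We ask: *how much must one know about a fixed point in order to compute its forgetting?*

It is enough to know that the fixed point is close to its memory. To second order in the rotation, forgetting depends on the squared length of the fixed point and on its squared distances to the lines spanned by the memories. Neighboring memories shorten the fixed point and give weight to lines that miss it. Both effects reduce forgetting, and each can be read off directly.

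This paper contains the following.

- **A short proof of the forgetting theorem (Theorem 4.1).** One calculation treats any well-separated memory in any configuration of unit vectors. The cluster and the outlier are two substitutions. The complete proof is in Appendix A and invokes no result from the literature.
- **A wider range of rotations (Proposition 4.2).** An optional extra paragraph shows that, in fixed dimension, the rotation size need only be $o(1/\beta)$, where $\beta$ is the inverse temperature. The error bounds in [1] require it to be exponentially small.
- **The replay ordering (Theorem 5.1).** The second theorem of [1] follows from the same estimates.

## 2 Related Work

**Forgetting and the Hopfield energy.** The model, the definitions of forgetting and replay gain, and the conclusions of Theorems 4.1 and 5.1 are due to [1]. So are the function $\Lambda$ and the form of the expansion (7). We know of no other proof of these theorems. We share with [1] a second-order expansion in the rotation, a Gaussian second moment, and an exact identity for the replay gain. All three are derived again below.

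**Fixed points of MHNs.** Ramsauer et al. [2] construct a fixed point near a well-separated pattern by showing that the update maps a small ball into itself. Appendix A.1 uses their idea, with energy minimization in place of a contraction estimate. Koulischer et al. [4] reduce the equiangular model to a scalar equation and find its critical temperature, and a similar analysis appears in [1]. Schimmenti and Ciarchi [5] study bifurcations for general patterns. The forgetting theorem concerns inverse temperatures far above the critical one, so we do not need these finer results.

## 3 Preliminaries

Throughout, $\beta\ge1$ and $d\ge2$. Constants in $O(\cdot)$ are absolute, except that those in $O_c(\cdot)$ may depend on $c$. We write $a\sim b$ if $a/b\to1$, and $a\gg b$ if $a/b\to\infty$.

### 3.1 Energy and Fixed Points

For a finite family $X=\{x_j\}$ of unit vectors in $\mathbb R^d$, put

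$$
E(\xi\mid X)=\frac12\|\xi\|^2-\frac1\beta\log\sum_j e^{\beta x_j^\top\xi},
\qquad
p_j(\xi)=\frac{e^{\beta x_j^\top\xi}}{\sum_i e^{\beta x_i^\top\xi}},
\qquad
T(\xi)=\sum_jp_j(\xi)x_j. \tag{1}
$$

Then $\nabla E(\xi\mid X)=\xi-T(\xi)$. A *fixed point* is a solution of $T(\xi)=\xi$. It is a convex combination of unit vectors, so its norm is at most $1$.

### 3.2 Task Change and Intrinsic Forgetting

The second task replaces $X$ by $VX$, where

$$
V=e^{\varepsilon\Omega},\qquad \Omega=\tfrac12(W-W^\top),\qquad \varepsilon>0,
$$

and $W$ has independent standard Gaussian entries. Angle brackets denote expectation over $W$. The *intrinsic forgetting* at a fixed point $\xi$ of the first task is

$$
\Delta E(\xi)=\big\langle E(\xi\mid VX)-E(\xi\mid X)\big\rangle. \tag{2}
$$

## 4 Isolation as a Cause of Forgetting

### 4.1 Theoretical analysis: one memory and its neighbors

**Setup.** The configuration of [1] consists of a cluster of unit vectors $x_1,\dots,x_N$ and a unit outlier $x_o$, with

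$$
x_i^\top x_j=c\quad(1\le i<j\le N),\qquad x_i^\top x_o=0\quad(i\le N),\qquad 0<c<1. \tag{3}
$$

We take $N\ge2$, since for $N=1$ the two memories are interchangeable.

Equations (4)–(7) below apply to arbitrary unit memories. Fix a memory $x_k$ and define

$$
\alpha_j=x_j^\top x_k,\qquad w_j=e^{-\beta(1-\alpha_j)},\qquad \eta=\sum_{j\ne k}w_j,\qquad
B_k=\Big\{\xi:\|\xi-x_k\|\le\frac1{4\beta}\Big\}. \tag{4}
$$

Our only separation assumption is $16\beta\eta\le1$.

**The fixed point near a memory.** The ball $B_k$ contains a fixed point, and every fixed point $\xi\in B_k$ satisfies

$$
\|\xi-x_k\|\le4\eta,\qquad p_j(\xi)=w_j\big(1+O(\beta\eta)\big). \tag{5}
$$

We let $\xi_k$ be any such point and write $\Delta E_k=\Delta E(\xi_k)$. The fixed points considered in [1] satisfy $\beta\|\xi-x_k\|\to0$, so they are covered.

**Forgetting in terms of distances.** Let $P_j=I-x_jx_j^\top$, so that $\|P_j\xi\|$ is the distance from $\xi$ to the line $\mathbb Rx_j$. At every fixed point,

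$$
\Delta E(\xi)=\frac{\varepsilon^2}{4}\Big[(d-1)\|\xi\|^2-\beta\sum_jp_j(\xi)\|P_j\xi\|^2\Big]+O(\varepsilon^4\beta^3d^4). \tag{6}
$$

The two terms in the bracket produce the two terms of

$$
\Lambda(\alpha)=2(d-1)(1-\alpha)+\beta(1-\alpha^2).
$$

Indeed, inserting (5) into (6) gives

$$
\Delta E_k=\frac{\varepsilon^2}{4}\Big[d-1-\sum_{j\ne k}w_j\Lambda(\alpha_j)\Big]
+O\big(\varepsilon^2\beta(d+\beta)\eta^2+\varepsilon^4\beta^3d^4\big). \tag{7}
$$

For the configuration (3), write $\Delta E_{\rm cl}=\Delta E_1$ and $\theta=e^{-\beta(1-c)}$.

**Theorem 4.1** (The outlier is forgotten more; [1, Theorem 4.1] with explicit errors). *Assume (3) and $16\beta N\theta\le1$. Then every ball $B_k$ contains a fixed point, and*

$$
\Delta E_o-\Delta E_{\rm cl}=G+O\big(\varepsilon^2\beta(d+\beta)N^2\theta^2+\varepsilon^4\beta^3d^4\big), \tag{8}
$$

*where*

$$
G=\frac{\varepsilon^2}{4}(N-1)\Big[e^{-\beta(1-c)}\Lambda(c)-e^{-\beta}\Lambda(0)\Big].
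$$

*In particular, fix $c$, let $\beta\gg\log N$, and take $\varepsilon$ small enough that $\varepsilon^2\beta^2d^4=o(\theta)$. Then*

$$
\Delta E_o-\Delta E_{\rm cl}\sim G>0. \tag{9}
$$

*Both $N$ and $d$ may vary with $\beta$.*

*Proof sketch.* The map $T$ sends $B_k$ into itself, which gives (5). Differentiating twice along the rotation gives (6), and substitution gives (7). The two instances of (7) differ in $N-1$ neighbors, which lie at cosine $c$ from $x_1$ and at cosine $0$ from $x_o$. Appendix A contains the complete proof. $\square$

### 4.2 Comparison with the original argument

**Strength of the statement.** In [1], an $O(\varepsilon^3)$ remainder is absorbed into a final error $o(\varepsilon^2\theta)$, which calls for $\varepsilon=o(\theta)$. For such $\varepsilon$ and fixed $N$ and $d$, the error in (8) is also $o(\varepsilon^2\theta)$. Thus Theorem 4.1 contains both the statement in the main text of [1] and the sharper form in its appendix.

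**Steps that are removed.** Appendices B.2–B.4 of [1] reduce the fixed-point equation by symmetry, locate a bifurcation threshold, derive localization conditions, and treat the two fixed points separately. Here a single estimate on a ball replaces these steps.

Appendix B.5 of [1] expresses the $\varepsilon^2$ coefficient through $\|\xi\|^2\operatorname{tr}H-\xi^\top H\xi$, where $H$ is the Hessian. It expands the three ingredients to first order and recombines them, with cancellations. The bracket in (6) is the same quantity, but its sum consists of nonnegative terms that are individually small. We therefore never form $H$, and we can evaluate the sum by replacing $\xi$ with $x_k$.

Our remainder bound also improves when two memories are compared.

**Proposition 4.2** (Larger rotations). *For fixed $c$ and $\beta\gg\log N$, conclusion (9) holds whenever $\varepsilon\beta d^2\to0$.*

The proof is in Appendix B. Neither theorem depends on it.

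## 5 Application to replay

Following [1], add an old memory $x_r$ to the second task. Its gain at $\xi_k$, and the average gain after subtracting the value at $V=I$, are

$$
\mathcal R_{r\to k}(V)=E(\xi_k\mid VX)-E(\xi_k\mid VX\cup\{x_r\}),
\qquad
\Delta_{r\to k}=\big\langle\mathcal R_{r\to k}(V)-\mathcal R_{r\to k}(I)\big\rangle.
$$

Memories are counted with multiplicity. Put $\rho_{r\mid k}=p_r(\xi_k)/(1+p_r(\xi_k))$.

**Theorem 5.1** (Order of the replay gains; [1, Theorem 5.1]). *In the asymptotic regime of Theorem 4.1, $\Delta_{r\to k}\sim\rho_{r\mid k}\Delta E_k$ and*

$$
\Delta_{o\to o}>\Delta_{1\to1}\gg\Delta_{1\to2}\gg\Delta_{1\to o}\sim\Delta_{o\to1}. \tag{10}
$$

*Intuition.* Replay recovers the fraction $\rho_{r\mid k}$ of the energy rise. By (5), this fraction is about $1/2$ for the replayed memory itself, $\theta$ within the cluster, and $e^{-\beta}$ between the cluster and the outlier. Theorem 4.1 orders the two largest gains. The proof is in Appendix C.

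## 6 Conclusion and Limitations

The forgetting theorem of [1] follows from an invariant ball and two derivatives along a rotation. To leading order, each neighbor at cosine $\alpha$ reduces the forgetting of a memory by $\frac{\varepsilon^2}{4}e^{-\beta(1-\alpha)}\Lambda(\alpha)$, regardless of how the neighbors are arranged among themselves.

**Limitations.** (i) Our separation condition is sufficient for the fixed points to exist. It does not locate the sharp threshold, which [1] also studies but which is not part of the theorem. (ii) The gap is a lower-order effect, since $\Delta E_o$ and $\Delta E_{\rm cl}$ are both asymptotic to $\varepsilon^2(d-1)/4$. (iii) We treat only the Hopfield model and make no claim about trained diffusion models.

## References

[1] K. Takeda, M. Oizumi and R. Karakida. Continual learning in modern Hopfield networks with an application to diffusion models. arXiv:2605.27975, 2026.

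[2] H. Ramsauer, B. Schäfl, J. Lehner, P. Seidl, M. Widrich, et al. Hopfield networks is all you need. *ICLR*, 2021. arXiv:2008.02217.

[3] L. Ambrogioni. In search of dispersed memories: Generative diffusion models are associative memory networks. *Entropy* 26(5):381, 2024.

[4] F. Koulischer, C. Goemaere, T. Van Der Meersch, J. Deleu and T. Demeester. Exploring the temperature-dependent phase transition in modern Hopfield networks. arXiv:2311.18434, 2023.

[5] V. M. Schimmenti and M. Ciarchi. A bifurcation theory for the equilibria of modern Hopfield networks. arXiv:2609.07757, 2026.

# Appendices

## A Full derivation of Theorem 4.1

Sections A.1–A.3 prove (5)–(7) for arbitrary unit memories with $16\beta\eta\le1$. Section A.4 inserts the configuration (3).

### A.1 An invariant ball: proof of (5)

Write $\xi=x_k+h$. The weight $p_j(\xi)$ is proportional to $w_je^{\beta x_j^\top h}$, and $\sum_jw_j=1+\eta$. Hence

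$$
e^{-2\beta\|h\|}\le(1+\eta)\,\frac{p_j(\xi)}{w_j}\le e^{2\beta\|h\|}. \tag{11}
$$

For $\xi\in B_k$ this gives $p_j(\xi)\le2w_j$, so

$$
\|T(\xi)-x_k\|=\Big\|\sum_{j\ne k}p_j(\xi)(x_j-x_k)\Big\|\le4\eta\le\frac1{4\beta}. \tag{12}
$$

Let $\xi$ minimize $E$ on $B_k$. By (12), the segment from $\xi$ to $T(\xi)$ lies in $B_k$. The derivative of $E$ along this segment at $\xi$ is $-\|T(\xi)-\xi\|^2$, so minimality forces $T(\xi)=\xi$.

At any fixed point in $B_k$, (12) says that $\|h\|\le4\eta$. Then (11) gives the rest of (5).

### A.2 Two derivatives along the rotation: proof of (6)

Let $\xi$ be a fixed point and write $p_j=p_j(\xi)$. Define

$$
D(t)=E(\xi\mid e^{t\Omega}X)-E(\xi\mid X),\qquad
z_j(t)=\xi^\top(e^{t\Omega}-I)x_j,\qquad
q_j=p_je^{\beta(z_j+D)}.
$$

By (1), $e^{-\beta D}=\sum_jp_je^{\beta z_j}$. Thus $\sum_jq_j=1$ and

$$
D'=-\sum_jq_jz_j',\qquad q_j'=\beta q_j(z_j'+D'). \tag{13}
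$$

Since $\sum_jp_jx_j=\xi$ and $\Omega$ is antisymmetric, we obtain

$$
D'(0)=-\xi^\top\Omega\xi=0,\qquad
D''(0)=\|\Omega\xi\|^2-\beta\sum_jp_j(\xi^\top\Omega x_j)^2.
$$

For a unit vector $u$ we have $\xi^\top\Omega u=\frac12\sum_{a,b}W_{ab}(\xi_au_b-\xi_bu_a)$, and therefore

$$
\big\langle(\xi^\top\Omega u)^2\big\rangle=\tfrac12\big(\|\xi\|^2-(u^\top\xi)^2\big).
$$

For $u=x_j$ this equals $\frac12\|P_j\xi\|^2$. Summing it over an orthonormal basis gives $\langle\|\Omega\xi\|^2\rangle=\frac12(d-1)\|\xi\|^2$. Hence $\frac{\varepsilon^2}2\langle D''(0)\rangle$ is the main term of (6).

To bound the remainder, let $\omega$ be the Frobenius norm of $\Omega$. Then $|z_j^{(m)}|\le\omega^m$ for $m\ge1$. Applying the product rule to (13) inductively gives, for all $t$,

$$
|q_j^{(m)}|=O(\beta^m\omega^mq_j),\qquad |D^{(m+1)}|=O(\beta^m\omega^{m+1})\qquad(0\le m\le3). \tag{14}
$$

The coefficient $D'''(0)$ is odd in $\Omega$, so it has mean zero. Also $\omega^2$ is chi-squared with $d(d-1)/2$ degrees of freedom, so $\langle\omega^4\rangle=O(d^4)$. Taylor's theorem for $D(\varepsilon)$ now proves (6).

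### A.3 Substitution: proof of (7)

Take $\xi=\xi_k=x_k+h$. Here $h=\sum_{j\ne k}p_j(x_j-x_k)$ has norm at most $4\eta$, so

$$
\|\xi\|^2=1-2\sum_{j\ne k}p_j(1-\alpha_j)+O(\eta^2).
$$

Moreover, $\|P_k\xi\|^2=\|P_kh\|^2=O(\eta^2)$. For $j\ne k$ we have $\|P_j\xi\|^2=1-\alpha_j^2+O(\eta)$, and these indices carry total weight at most $2\eta$. The bracket in (6) is therefore

$$
d-1-\sum_{j\ne k}p_j\Lambda(\alpha_j)+O\big((d+\beta)\eta^2\big).
$$

Since $0\le\Lambda\le4d+\beta$ on $[-1,1]$, (5) lets us replace $p_j$ by $w_j$ at a total cost of $O(\beta(d+\beta)\eta^2)$. This proves (7).

### A.4 The cluster and the outlier

The outlier has $N$ neighbors at cosine $0$. A cluster memory has one neighbor at cosine $0$ and $N-1$ at cosine $c$. In both cases $\eta\le N\theta$, so (5) and (7) apply. Subtracting the two instances of (7) gives (8).

Now fix $c$ and let $\beta\gg\log N$. Then $\beta\to\infty$ and $\beta N\theta\to0$, so eventually $16\beta N\theta\le1$. We have $\Lambda(c)\ge(1-c)\Lambda(0)$ and $\Lambda(0)\ge d+\beta$. Once $e^{-\beta c}\le(1-c)/2$, it follows that

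$$
G\ge\frac{\varepsilon^2}4(N-1)\theta\Lambda(0)\big(1-c-e^{-\beta c}\big)
\ge\frac{1-c}{16}\,\varepsilon^2N\theta(d+\beta)>0. \tag{15}
$$

The error in (8), divided by $G$, is thus $O_c(\beta N\theta+\varepsilon^2\beta^2d^4/\theta)$, which tends to zero. This proves (9) and completes the proof of Theorem 4.1. $\square$

## B Full derivation of Proposition 4.2

We may assume $\varepsilon\beta d\le1$. We use the chi-squared moment bound

$$
\big\langle e^{\omega^2/d^2}\big\rangle=(1-2/d^2)^{-d(d-1)/4}\le2,
\qquad\text{whence}\qquad
\big\langle\omega^4e^{2\omega/d}\big\rangle=O(d^4). \tag{16}
$$

At $\xi=\xi_k$, write $D=M-z_k$. By (13), $M'=-\sum_{j\ne k}q_j(z_j'-z_k')$. On $[0,\varepsilon]$ we have $|z_j|,|D|\le\varepsilon\omega$, so $q_j\le p_je^{2\omega/d}$. Hence (14) gives $|M^{(4)}|=O(\eta\beta^3\omega^4e^{2\omega/d})$. By (16), $M$ contributes $O(\eta\varepsilon^4\beta^3d^4)$ to the remainder in (6).

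The term $-z_k$ contributes $-\xi^\top Rx_k$, where

$$
R=\Big\langle e^{\varepsilon\Omega}-\sum_{m=0}^3\frac{(\varepsilon\Omega)^m}{m!}\Big\rangle.
$$

The law of $\Omega$ is invariant under orthogonal conjugation, so $R=\kappa I$ for a scalar $\kappa$. Taylor's theorem gives $\kappa=O(\varepsilon^4d^4)$. Since $\xi^\top x_k=1+O(\eta)$, the whole remainder in (6) is $-\kappa+O(\eta\varepsilon^4\beta^3d^4)$.

The number $\kappa$ is the same for every memory, so it cancels in $\Delta E_o-\Delta E_{\rm cl}$. The last error term in (8) therefore gains a factor $N\theta$. By (15), the relative error becomes $O_c(\beta N\theta+\varepsilon^2\beta^2d^4)$, which tends to zero. $\square$

## C Full derivation of Theorem 5.1

Let $p=p_r(\xi_k)$ and $\phi(s)=\beta^{-1}\log(1+pe^{\beta s})$, and take $D$ at $\xi_k$. Adding $x_r$ to $VX$ multiplies the sum inside the logarithm in (1) by $1+pe^{\beta D(\varepsilon)}$. This gives the identity of [1],

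$$
\mathcal R_{r\to k}(V)=\phi(D(\varepsilon)).
$$

Here $\phi'(0)=\rho_{r\mid k}$ and $0\le\phi''(s)\le2\beta\rho_{r\mid k}e^{\beta s}$. From Section A.2, $|D(\varepsilon)|\le\varepsilon\omega$ and $D(\varepsilon)=O(\beta\varepsilon^2\omega^2)$. Since eventually $\varepsilon\beta d\le1$, Taylor's theorem and (16) give

$$
\Delta_{r\to k}/\rho_{r\mid k}=\Delta E_k+O(\varepsilon^4\beta^3d^4). \tag{17}
$$

We have $\beta N\theta\to0$ and $\varepsilon^2\beta^3d^4=o(\beta\theta)\to0$. By (7), both $\Delta E_k$ and the right side of (17) are therefore asymptotic to $\varepsilon^2(d-1)/4$. This proves $\Delta_{r\to k}\sim\rho_{r\mid k}\Delta E_k$. By (5),

$$
\rho_{o\mid o}\sim\rho_{1\mid1}\sim\tfrac12,\qquad
\rho_{1\mid2}\sim\theta,\qquad
\rho_{1\mid o}\sim\rho_{o\mid1}\sim e^{-\beta}.
$$

This yields every comparison in (10) except the first.

For the first, the error in (17) is $o(G)$ by (15). Theorem 4.1 then gives

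$$
\Delta_{o\to o}/\rho_{o\mid o}>\Delta_{1\to1}/\rho_{1\mid1}>0.
$$

Finally, (5) shows that $1-p_1(\xi_1)\sim(N-1)\theta\gg Ne^{-\beta}\sim1-p_o(\xi_o)$. Thus $\rho_{o\mid o}>\rho_{1\mid1}$, and hence $\Delta_{o\to o}>\Delta_{1\to1}$. $\square$
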